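# A Short Proof of the Godinho–Gouveia–Pesneau Classification of ATSP Formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia and Pesneau compared a time-dependent multicommodity flow model for the asymmetric traveling salesman problem (ATSP) with the strongest compact models then known. Its linear programming relaxation is at least as strong as those of Picard and Queyranne and of Sherali and Driscoll. Once precedence constraints and lifted 3-cycle inequalities are added, it is also at least as strong as that of Sherali, Sarin and Tsai. We give a short, self-contained proof of these relations, for any number $n\ge3$ of nodes and arbitrary costs. The main simplification is in the comparison with Sherali and Driscoll. Each of their two-sided inequalities says that an average position lies between the first and the last position available, and one pair of identities replaces the separate derivations of the original proof.

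## 1 Introduction

Formulations for the ATSP are usually classified by the strength of their linear programming relaxations. The survey of Öncan et al. [9] leaves three compact models undominated: those of Fox et al. [4], Sherali and Driscoll [11] and Sherali et al. [12], denoted by FGG, SD and SST. Godinho et al. [5] showed that a model from [6], called EC-MCF, dominates the first two, and that an enhanced version, EC-MCF++, also dominates the third. In this paper we give a simpler proof of their classification.

Let $G=(V,A)$ be the complete directed graph on $V=\{1,\dots,n\}$, with $n\ge 3$ and arc costs $c_{ij}$, and let $N=V\setminus\{1\}$. The ATSP asks for a cheapest Hamiltonian circuit. We number the arcs of the circuit from 1 to $n$, starting at node 1.

The longest argument in [5] compares SD with PQ+, which is the Picard and Queyranne model [10] with two-cycle inequalities added. It rewrites SD as an extension of the single commodity flow model, applies a theorem of Gouveia and Voss [8], and derives one equation and four inequalities separately. The step from EC-MCF to PQ+ is taken from a projection theorem in [6].

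We use neither theorem. Given an arc $(i,j)$, we take the distribution of the position of node $j$ and remove the part in which $i$ is a neighbour of $j$ in the tour. The four inequalities compare the total weight of the remainder with its first moment.

Several ingredients come from earlier work. The change of variables is that of [8] and [5], and our proof, written out term by term, uses the same multipliers for the two-cycle inequalities as [5]. The factor $1-x_{ij}-x_{ji}$ comes from Sherali and Driscoll [11], who obtained their inequalities by linearizing its products with bounds on the position of $j$. Related conditional and disjunctive readings of Miller–Tucker–Zemlin inequalities appear in [3] and [1]. Our contribution is to identify these linearized products with moments of one nonnegative sequence in PQ+.

Section 2 describes the flow models. Sections 3, 4 and 5 compare them with the Picard and Queyranne model, SD and SST, respectively. Section 6 collects the results. No result from the literature is used in the proofs.

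## 2 Flow based formulations

### 2.1 The generic model

Every model minimizes $\sum c_{ij}x_{ij}$, where $x$ satisfies the assignment constraints

$$\sum_{i\in V}x_{ij}=\sum_{l\in V}x_{jl}=1\qquad\text{for all } j\in V. \tag{1}$$

We only consider linear programming relaxations. All variables are nonnegative, and a variable that is not defined is read as zero. Upper bounds of 1 on relaxed binary variables are omitted, since the other constraints imply them.

We say that P *dominates* Q, and write $\mathrm P\succeq\mathrm Q$, if every feasible solution of P yields a feasible solution of Q with the same $x$. The linear programming bounds then satisfy $v(\mathrm P_L)\ge v(\mathrm Q_L)$ for all costs.

### 2.2 Path and circuit models

A *unit flow from $s$ to $t$* uses no arc entering $s$ or leaving $t$, sends one unit out of $s$ and into $t$, and is conserved at the other nodes.

The model P-MCF [2] requires, for each $k\in N$, a unit flow $f^k\le x$ from 1 to $k$. The model 2P-MCF (see [5]) also requires a unit flow $g^k$ from $k$ to 1 with $f^k+g^k=x$.

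### 2.3 The $n$-circuit models

The *admissible* positions $h$ of an arc are $h=1$ if it leaves node 1, $h=n$ if it enters node 1, and $2\le h\le n-1$ otherwise. For each $k\in N$ and each admissible position $h$ of $(i,j)$, the model C-MCF has the following variables:

- $z1^{hk}_{ij}$, for the part of the tour before $k$. It is defined if $i\ne k$ and $j\ne1$, with $j=k$ when $h=n-1$.
- $z2^{hk}_{ij}$, for the part of the tour after $k$. It is defined if $i\ne1$ and $j\ne k$, with $i=k$ when $h=2$.

For $k\in N$, $j\in N\setminus\{k\}$ and $h=1,\dots,n-1$, they satisfy

$$\sum_l z1^{1k}_{1l}=1, \tag{2}$$

$$\sum_i z1^{hk}_{ij}=\sum_l z1^{h+1,k}_{jl}, \tag{3}$$

$$\sum_i z1^{hk}_{ik}=\sum_l z2^{h+1,k}_{kl}, \tag{4}$$

$$\sum_i z2^{hk}_{ij}=\sum_l z2^{h+1,k}_{jl}. \tag{5}$$

They are linked to $x$ by

$$\sum_h\big(z1^{hk}_{ij}+z2^{hk}_{ij}\big)=x_{ij}\qquad\text{for all }(i,j)\in A,\ k\in N. \tag{6}$$

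The model EC-MCF adds a variable $z^h_{ij}$ for each arc and admissible position, and replaces (6) by

$$\sum_h z^h_{ij}=x_{ij}\qquad\text{for all }(i,j)\in A, \tag{7}$$

$$z1^{hk}_{ij}+z2^{hk}_{ij}=z^h_{ij}\qquad\text{for all }(i,j)\in A,\ k\in N\text{ and all }h. \tag{8}$$

### 2.4 Precedence variables

In the last two models, put

$$f^k_{ij}=\sum_h z1^{hk}_{ij},\qquad g^k_{ij}=\sum_h z2^{hk}_{ij}. \tag{9}$$

The variable $v^k_j$ indicates that $j$ precedes $k$. For distinct $i,j,k\in N$, consider

$$v^k_j=\sum_{l\in V} f^k_{lj}, \tag{10}$$

$$v^k_j+v^j_k=1, \tag{11}$$

$$v^j_i+x_{ji}+v^k_j+v^i_k\le2. \tag{12}$$

Adding (10) and (11) to P-MCF, C-MCF and EC-MCF gives P-MCF+, C-MCF+ and EC-MCF+. Adding also the lifted 3-cycle inequalities (12) to the last two gives C-MCF++ and EC-MCF++.

**Proposition 2.1** *We have* EC-MCF $\succeq$ C-MCF $\succeq$ 2P-MCF $\succeq$ P-MCF *and* EC-MCF+ $\succeq$ C-MCF+ $\succeq$ P-MCF+. *In the second chain, $v$ is preserved as well as $x$.*

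**Proof.** Summing (8) over $h$ and using (7) gives (6). Summing (3) and (5) over $h$ shows that the vectors $f^k$ and $g^k$ of (9) are conserved outside $\{1,k\}$. By (2), $f^k$ is a unit flow from 1 to $k$. By (4) summed over $h$, $g^k$ is then a unit flow from $k$ to 1. Finally, (6) reads $f^k+g^k=x$, so $f^k\le x$. None of these steps affects (10) or (11). □

## 3 Comparison with the Picard and Queyranne formulation

The model PQ [10] consists of (7) and

$$\sum_h\sum_i z^h_{ij}=1\qquad\text{for all } j\in N, \tag{13}$$

$$\sum_l z^1_{1l}=1, \tag{14}$$

$$\sum_i z^h_{ij}=\sum_l z^{h+1}_{jl}\qquad\text{for all } j\in N,\ h=1,\dots,n-1. \tag{15}$$

We denote the common value of the two sides of (15) by $p^h_j$. By (13), the numbers $p^1_j,\dots,p^{n-1}_j$ sum to 1, so they form a distribution for the position of node $j$. In particular, (1) holds on $N$. It also holds at node 1, by (14) and because the total indegree equals the total outdegree.

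The model PQ+ adds the two-cycle inequalities, which [5] traces to [7]:

$$z^h_{ij}\le\sum_{l\ne i}z^{h+1}_{jl}\qquad\text{for all distinct } i,j\in N,\ h=1,\dots,n-2. \tag{16}$$

The model FGG, in its strongest version, consists of (1), (7) and

$$\sum_{(i,j)\in A}z^h_{ij}=1\quad(h=1,\dots,n),\qquad \sum_h h\Big(\sum_l z^h_{jl}-\sum_i z^h_{ij}\Big)=1\quad(j\in N). \tag{17}$$

**Proposition 3.1** EC-MCF $\succeq$ PQ+ $\succeq$ PQ $\succeq$ FGG.

**Proof.** In EC-MCF, (13) and (14) follow from (1) and (7). Since no $z2$ arc of commodity $k$ enters $k$ and no $z1$ arc leaves it, (4) with $k=j$ is (15), by (8). For (16), use commodity $i$. No $z1$ arc of this commodity leaves $i$ and no $z2$ arc enters $i$, so (8) and (5) give

$$z^h_{ij}=z2^{hi}_{ij}\le\sum_l z2^{h+1,i}_{jl}\le\sum_{l\ne i}z^{h+1}_{jl}.$$

The second relation is trivial. For the third, which is due to [8], summing (15) over $j\in N$ shows that consecutive positions carry the same total weight. This weight is 1 by (14). The left-hand side of the second equation in (17) is $\sum_h(h+1)p^h_j-\sum_h hp^h_j=1$. □

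## 4 Comparison with the Sherali and Driscoll formulation

The model SD [11] uses variables $u_j$ and $y_{ij}$ for the positions of nodes and arcs. For distinct $i,j\in N$, it adds to (1) the constraints

$$\sum_{l\in N}y_{jl}+(n-1)x_{j1}=u_j=1+\sum_{l\in N}y_{lj}, \tag{18}$$

$$x_{ij}\le y_{ij}\le(n-2)x_{ij}, \tag{19}$$

$$u_j+(n-2)x_{ij}-(n-1)(1-x_{ji})\le y_{ij}+y_{ji}\le u_j-(1-x_{ji}), \tag{20}$$

$$1+(1-x_{1j})+(n-3)x_{j1}\le u_j\le(n-1)-(n-3)x_{1j}-(1-x_{j1}). \tag{21}$$

Extend $y$ by $y_{1j}=0$ and $y_{j1}=(n-1)x_{j1}$. For every arc $(i,j)$ with $j\in N$, put

$$s_{ij}=1-x_{ij}-x_{ji},\qquad m_{ij}=u_j-x_{ij}-y_{ij}-y_{ji}.$$

After moving terms, (20) and (21) read

$$s_{ij}\le m_{ij}\le(n-1)s_{ij}\qquad(i\in N), \tag{20'}$$

$$2s_{1j}\le m_{1j}\le(n-2)s_{1j}. \tag{21'}$$

We shall use the following obvious fact. If the numbers $w^h$ are nonnegative and vanish outside $a\le h\le b$, then

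$$a\sum_h w^h\le\sum_h h\,w^h\le b\sum_h w^h. \tag{22}$$

**Proposition 4.1** PQ+ $\succeq$ SD.

**Proof.** Let $z$ be feasible for PQ+. With $h$ ranging over $1,\dots,n-1$, define the nonnegative numbers

$$u_j=\sum_h h\,p^h_j\quad(j\in N),\qquad y_{ij}=\sum_h h\,z^{h+1}_{ij}\quad((i,j)\in A).$$

This gives $y_{1j}=0$ and $y_{j1}=(n-1)x_{j1}$, as above. It also gives $\sum_h h\,z^h_{ij}=x_{ij}+y_{ij}$ for $j\in N$. Hence multiplying (15) by $h$ and summing yields (18). Applying (22) to $w^h=z^{h+1}_{ij}$, with $a=1$ and $b=n-2$, yields (19).

Now fix an arc $(i,j)$ with $j\in N$, and let

$$r^h=p^h_j-z^h_{ij}-z^{h+1}_{ji}.$$

For a tour, $r^h$ indicates that $j$ is in position $h$ and that $i$ is not next to it. By the definitions of $u$ and $y$,

$$\sum_h r^h=s_{ij},\qquad\sum_h h\,r^h=m_{ij}. \tag{23}$$

If $i\in N$, then every $r^h$ is nonnegative. For $h\le n-2$ this is (16), and for $h=n-1$ it holds because $z^n_{ji}=0$. So (22), with $a=1$ and $b=n-1$, is (20′).

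If $i=1$, then $r^1=r^{n-1}=0$, because $p^1_j=z^1_{1j}$ and $p^{n-1}_j=z^n_{j1}$. For the other positions, $r^h=p^h_j\ge0$. So (22), with $a=2$ and $b=n-2$, is (21′). □

This also fills a small gap. In the HAL version of [5], the derivation of the upper bound in (21) ends at $u_j\le(n-1)-(n-3)x_{1j}-x_{1j}$. That bound is weaker than the required one whenever $s_{1j}>0$.

## 5 Comparison with the Sherali, Sarin and Tsai formulation

The model SST [12] uses $x$, $v$ and variables $f^k_{ij}$ for distinct $i,j,k\in N$. It consists of (1), (11), (12) and, for distinct $i,j,k\in N$,

$$v^k_i\ge x_{1i},\qquad v^i_k\ge x_{i1}, \tag{24}$$

$$x_{1i}+\sum_{l\in N\setminus\{k\}}f^k_{li}=v^k_i=\sum_{l\in N\setminus\{k\}}f^k_{il}+x_{ik}, \tag{25}$$

$$f^k_{ij}\le x_{ij}. \tag{26}$$

Removing (12) gives the model W-SST. The next proof follows the idea in [5], but obtains both directions from one elimination of variables.

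**Proposition 5.1** P-MCF+ *and* W-SST *have the same feasible pairs $(x,v)$.*

**Proof.** By (1), the arcs leaving node 1 have total capacity 1, and so do the arcs entering $k$. Given $f^k\le x$, the flow requirements at 1 and $k$ therefore say exactly that $f^k=x$ on these arcs. Use these equations to eliminate the corresponding variables from P-MCF+. Conservation at $i\in N\setminus\{k\}$, together with (10), becomes (25), and $f^k\le x$ becomes (26). What remains is W-SST without (24).

The inequalities (24) are redundant. The left equation in (25) gives $v^k_i\ge x_{1i}$. The right equation and (26) give $v^k_i\le\sum_{l\in N}x_{il}=1-x_{i1}$, which by (11) is $v^i_k\ge x_{i1}$. □

The inequalities (12) involve only $x$ and $v$, and Propositions 2.1 and 5.1 preserve both. We therefore obtain

**Proposition 5.2** EC-MCF+ $\succeq$ C-MCF+ $\succeq$ W-SST *and* EC-MCF++ $\succeq$ C-MCF++ $\succeq$ SST.

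## 6 Conclusions

Together, the propositions give the classification of [5].

**Theorem 6.1** *For every $n\ge3$, the linear programming relaxations satisfy:*

1. EC-MCF $\succeq$ C-MCF $\succeq$ 2P-MCF $\succeq$ P-MCF;
2. EC-MCF $\succeq$ PQ+ $\succeq$ PQ $\succeq$ FGG;
3. EC-MCF $\succeq$ PQ+ $\succeq$ SD;
4. EC-MCF+ $\succeq$ C-MCF+ $\succeq$ P-MCF+, *and* P-MCF+ *and* W-SST *dominate each other*;
5. EC-MCF++ $\succeq$ C-MCF++ $\succeq$ SST.

*In particular, for all costs, the bound of* EC-MCF++ *is at least as large as each of the bounds of* FGG, SD *and* SST.

The five items cover, in order, Propositions 2.1–2.2, 3.1–3.2, 4.1–4.3, 5.1–5.3 and 5.4–5.5 of [5]. We have not revisited the computational study in [5], or the remarks there on strictness and incomparability.

The proof of Proposition 4.1 uses the two-cycle inequalities only for (20), and they cannot be dropped. For $n=5$, give weight $1/2$ to each of the closed walks $1,2,3,2,3,1$ and $1,4,5,4,5,1$. This solution is feasible for PQ and has $s_{23}=-1/2$, whereas (20′) forces $s_{23}\ge0$.
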